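# Near-Optimal Scaling Constants for Staggered Polar and LT Codes on Erasure Channels over Large Extension Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfister and Urbanke proved that length-$N$ Reed–Solomon polar codes over a large alphabet come within $O(N^{-1/2+\delta})$ of the capacity of the $q$-ary erasure channel. We modify the polar transform so that the loss $\delta$ moves from the exponent to the leading constant. Let $q=p^m$ with $p$ prime, let $\epsilon\in(0,1)$ be the erasure probability, and put $V=\epsilon(1-\epsilon)$. For any $\gamma,\delta>0$ and every fixed $m\ge m_0(\gamma,\delta)$, we obtain a sequence of polar codes with block error probability at most $N^{-\gamma}$ and gap to capacity at most $(1+\delta)\sqrt{2\gamma V\ln N/N}$. Their successive cancellation decoder uses $O(N^{1+\delta})$ operations. No code can replace $1+\delta$ by a constant below one.

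The key idea is to decode the $m$ digit planes of the alphabet with staggered delays. Applied to LT codes, it lowers the complexity to $O(N\ln N)$. For large fixed $m$, the constant is again within $\delta$ of optimal, now for error probabilities ranging from a fixed constant down to $\exp(-N^\alpha)$ with $\alpha<1$. All our codes are $\mathbb F_p$-linear, and their existence is shown by random selection.

## I. Introduction

Consider the $q$-ary erasure channel (QEC) with erasure probability $\epsilon$ and dispersion $V=\epsilon(1-\epsilon)$. At blocklength $N$ and block error probability $\eta$, the smallest gap to capacity is, to leading order,
$$
Q^{-1}(\eta)\sqrt{V/N}\qquad\text{or}\qquad\sqrt{2V\ln(1/\eta)/N},\tag{1}
$$
where $Q$ is the Gaussian tail function. The first expression applies to fixed $\eta$ [1]. The second applies when $\eta\to0$ subexponentially [2]. Reed–Solomon (RS) codes attain (1), but their alphabet grows linearly with $N$. Random linear codes attain it over any alphabet, but their decoder solves a dense linear system. We ask how close one can come to (1) with a fixed alphabet and a nearly linear-time decoder.

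For polar codes [3], research has concentrated on the exponent of $N$. Pfister and Urbanke [4] applied the Lyapunov method of [5] to the RS kernels of Mori and Tanaka [6]. For $q\ge q_0(\gamma,\delta)$, they showed that a fraction $1-\epsilon-O(N^{-1/2+\delta})$ of the effective channels have erasure rate at most $N^{-\gamma}$. The same exponent was later reached on the binary erasure channel [7], on binary symmetric-output channels [8], and on all discrete memoryless channels [9]. Recently, Reed–Muller codes were shown to have gap $N^{-1/2+o(1)}$ on the binary erasure channel under MAP decoding [10]. Among sparse-graph codes, LT codes have gap $O(N^{-1/2}\ln^2(N/\eta))$ with $O(N\ln(N/\eta))$ operations [11]. None of these bounds reaches the constant in (1).

In Sections II and III, we construct polar codes that come within a factor $1+\delta$ of (1) at $\eta=N^{-\gamma}$ (Theorem 5). Their kernels grow like a small power of $N$, so their complexity is $O(N^{1+\delta})$. In Section IV, we replace the polar transform by an LT code. This gives worst-case complexity $O(N\ln N)$ and covers both regimes of (1), down to $\eta=\exp(-N^\alpha)$ for any $\alpha<1$ (Theorem 9 and Corollary 10). To our knowledge, no fixed-alphabet code of nearly linear complexity was previously known to come this close to (1).

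Both results require $q=p^m$ with $m$ large. They cover all large powers of two but, unlike [4], they do not cover large prime fields.

Several ingredients are borrowed. Diagonal layering goes back to Foschini [12]. Hassani and Urbanke staggered polar blocks and coded across them to obtain universal codes [13]. Nozaki used shifts within packets to improve fountain codes [14]. Random kernels appear in [4], [7], and channel-dependent kernels in [15], [8], [9]. Section IV uses Luby's soliton distribution [11], precoding [16], doping [17], and the Poisson model of peeling [18]. Our contribution rests on one observation: when the staggered planes share an erasure pattern, the fluctuations of the separate decoding stages cancel along each diagonal.

## II. The Staggered Polarization Process

We identify a symbol of $\mathbb F_q$ with a column of $m$ *digits* from $\mathbb F_p$. A word is then an array whose rows we call *planes*. The channel erases a random set $\mathcal E$ of columns. We write $\sigma(X)$ for the standard deviation of $X$.

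Fix $\gamma>0$ and integers $n\ge2$ and $A\ge1$. For an integer $\ell$, put
$$
N=\ell^n,\quad J=2A^2,\quad w=A^3,\quad c=\gamma+4,\quad \Delta=\lceil c\log_2N\rceil+1 .
$$
In Sections II and III, $\ell$ is sufficiently large, and asymptotic notation refers to $\ell\to\infty$ with $q,\epsilon,\gamma,n,A$ fixed.

**Definition 1.** Consider an $\mathbb F_p$-linear bijection from $M\times B$ arrays to lists $(U_1,U_2,\ldots)$, where each *bundle* $U_a$ consists of $d_a\le J$ digits. Let $\mathcal K_a$ be the space of arrays supported on the columns in $\mathcal E$ for which $U_1=\cdots=U_{a-1}=0$. The bijection is a *layered transform* if $U_a(\mathcal K_a)$ is a coordinate subspace for all $a$ and $\mathcal E$. The corresponding digits are called *erased*, and $e_a$ denotes their number.

Suppose the array is uniform, and condition on the channel output and the earlier bundles. The erased digits of $U_a$ are then independent and uniform, and the others are determined. Thus, every digit sees an effective erasure channel. Since $e_a=\dim\mathcal K_a-\dim\mathcal K_{a+1}$, we have the conservation law
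$$
\sum_a e_a=M|\mathcal E|.\tag{2}
$$

Let $\mathcal T_0$ be the identity on one digit. We build a layered transform $\mathcal T_j$ on $w^j\times\ell^j$ arrays by alternating two steps.

*Kernel step.* Place $\ell$ copies of $\mathcal T_j$ side by side. For each $a$, concatenate the $\ell$ copies of $U_a$ and apply an invertible matrix $G_a$. Call the outputs $Y_{a,i}$, for $1\le i\le\ell d_a$. Regard them as one-digit bundles in lexicographic order, and let $\chi_{a,i}$ indicate that $Y_{a,i}$ is erased.

The outputs of the earlier kernels vanish exactly when all copies of $U_1,\ldots,U_{a-1}$ vanish. Hence, $G_a$ sees an ordinary erasure pattern on its inputs. The size $S_a$ of this pattern is a sum of $\ell$ independent copies of $e_a$. Moreover, $\chi_{a,i}=1$ if and only if the $i$-th output, as a linear form in the erased inputs, is independent of the earlier outputs.

**Lemma 2.** *One can choose $G_a$ so that, with probability at least $1-N^{-c}$,*
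$$
\chi_{a,i}=1\ \text{ for all } i\le S_a-\Delta,\qquad \chi_{a,i}=0\ \text{ for all } i>S_a+\Delta.\tag{3}
$$

*Proof.* See Section III-B. ∎

We always use such kernels.

*Staggering step.* Stack $w$ copies of the result, so that they occupy different planes and the same columns. For each $a$, put
$$
h=\lceil\sigma(S_a)/A\rceil+2\Delta,\qquad i_0=\lfloor\mathbb ES_a\rfloor-A^2h .
$$
The *band* consists of the indices $i\in[1,\ell d_a]$ of the form $i=i_0+gh+z$, with $0\le g<J$ and $1\le z\le h$. For such an index, the digit $Y_{a,i}$ of copy $r\in\{1,\ldots,w\}$ is placed in the bundle labelled $(r+g,z)$. Digits outside the band remain one-digit bundles.

The nonempty bundles obtained in this way are the *children* of $a$. We list first the digits below the band, by increasing $i$. Next come the band bundles, in lexicographic order, and then the digits above the band, by increasing $i$. The children of $a$ precede those of $a+1$. This defines $\mathcal T_{j+1}$.

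A child has at most $J$ digits and at most one from each copy. Also, the digits of each copy keep their original order. The space $\mathcal K$ of a child is therefore a direct sum over the copies. It follows that $\mathcal T_{j+1}$ is layered, and that the erasure count of a child is the sum of $\chi_{a,i}$ over its digits.

We track the sum of the standard deviations $\sigma(e_a)$. For a single digit with erasure rate $x$, the standard deviation is $\sqrt{x(1-x)}$, which is one of the Lyapunov functions in [4].

**Lemma 3.** *Let $\kappa=(1+2/A)(1+34/A)$. For every bundle $a$,*
$$
\frac1w\sum_{a'\text{ child of }a}\sigma(e_{a'})\le\kappa\sqrt\ell\,\sigma(e_a)+270\Delta .
$$
*Further, all but $O(\sqrt{\ell\ln N})$ children of $a$ are single digits with erasure probability at most $2N^{-c}$ or at least $1-2N^{-c}$. The implied constant does not depend on $a$.*

*Proof.* See Section III-C. ∎

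Call a bundle of $\mathcal T_j$ *settled* if $\mathbb P(e_a\ne0)$ or $\mathbb P(e_a\ne d_a)$ is at most $\ell^jN^{-c}$.

**Corollary 4.** *For $0\le j<n$, the transform $\mathcal T_j$ has $O((\ell\ln N)^{j/2})$ unsettled bundles, and*
$$
\Sigma_j\triangleq w^{-j}\sum_a\sigma(e_a)\le(\kappa^j+o(1))\sqrt{V\ell^j}.
$$

*Proof.* If no input of a kernel is erased, then no output is erased. If all inputs are erased, then so are all outputs. By a union bound over the $\ell$ blocks, the children of a settled bundle are settled. The first claim now follows from Lemma 3.

There are $O(N)$ settled bundles, each with $\sigma(e_a)\le JN^{(1-c)/2}$. Together they contribute $o(1)$. Applying Lemma 3 to the other bundles gives
$$
\Sigma_{j+1}\le\kappa\sqrt\ell\,\Sigma_j+O\big(\Delta(\ell\ln N)^{j/2}\big).
$$
The last term is $o(\ell^{(j+1)/2})$, and $\Sigma_0=\sqrt V$. ∎

A *staggered polar code* is obtained by applying one more kernel step to $\mathcal T_{n-1}$ and freezing some output digits to zero. We also allow several such codes to be stacked on disjoint planes. Successive cancellation (SC) decoding succeeds whenever no unfrozen digit is erased. Our main result is the following.

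**Theorem 5.** *Let $\gamma,\delta>0$ and $n=\lceil2/\delta\rceil+1$. There is an $m_0=m_0(\gamma,\delta)$ with the following property. Fix a prime $p$, an integer $m\ge m_0$, and $\epsilon\in(0,1)$. For all large $\ell$, there is a staggered polar code of length $N=\ell^n$ for the $p^m$-ary erasure channel whose rate is at least*
$$
1-\epsilon-(1+\delta)\sqrt{\frac{2\gamma V\ln N}{N}}\tag{4}
$$
*and whose SC decoder fails with probability at most $N^{-\gamma}$. In particular, the fraction of effective channels with erasure rate at most $N^{-\gamma}$ is at least (4). Encoding and decoding take $O(N^{1+\delta})$ operations.*

*Proof.* We first fix $A$ and design a code on $M=w^{n-1}$ planes. Put $B=\ell^{n-1}$ and $\rho=\kappa^{n-1}$. For one copy of $\mathcal T_{n-1}$, let $Z=(|\mathcal E|-B\epsilon)/\sqrt{BV}$ and write
$$
e_a=\mathbb Ee_a+\theta_aZ+R_a,\qquad \theta_a=\operatorname{Cov}(e_a,Z).
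$$
Let $\sigma_a=\sigma(e_a)$ and $\tau_a=\sigma(R_a)$, so that $\tau_a^2=(\sigma_a-\theta_a)(\sigma_a+\theta_a)$. By (2), $\sum_a\theta_a=M\sqrt{BV}$. Corollary 4 and the Cauchy–Schwarz inequality give
$$
\sum_a\sigma_a\le(\rho+o(1))M\sqrt{BV},\qquad
\sum_a\tau_a\le\big(\sqrt{\rho^2-1}+o(1)\big)M\sqrt{BV}.\tag{5}
$$

In the last kernel step, we have
$$
S_a=\ell\,\mathbb Ee_a+\theta_a\sqrt\ell\,Z^*+\sum_{y=1}^{\ell}R_a^{(y)},
$$
where $Z^*$ is the standardized number of erasures among all $N$ columns and the $R_a^{(y)}$ are independent copies of $R_a$. Let $z^*=\sqrt{2\gamma\ln N}+1$. Bernstein's inequality gives $\mathbb P(|Z^*|>z^*)=o(N^{-\gamma})$. This is a single event, shared by all bundles.

To control the last sum, replace $R_a$ by $R_a\mathbf 1\{|Z|\le\ln N\}$. Hoeffding's inequality gives $\mathbb P(|Z|>\ln N)\le2e^{-2V\ln^2N}$. So, outside an event of probability $o(N^{-\gamma})$, the replacement changes nothing in any block. The truncated variable is bounded by $J(1+\ln N)$, has variance at most $\tau_a^2$, and has mean $o(1/\ell)$. By Bernstein's inequality, the truncated sum is at most
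$$
\tau_a\sqrt{2c\ell\ln N}+O(\ln^2N)
$$
with probability at least $1-N^{-c}$.

If $a$ is unsettled, freeze every $Y_{a,i}$ with
$$
i\le\ell\,\mathbb Ee_a+\sigma_a\sqrt\ell\,z^*+\tau_a\sqrt{2c\ell\ln N}+\ln^3N .
$$
When the preceding bounds and (3) hold, no unfrozen $Y_{a,i}$ is erased. If $a$ is settled, freeze none or all of its outputs, according to whether $e_a$ is typically $0$ or $d_a$. This causes a failure with probability at most $N^{1-c}$ and freezes at most $\ell\,\mathbb Ee_a+JN^{1-c}$ digits. A union bound over the $O(N)$ bundles shows that SC decoding fails with probability $o(N^{-\gamma})$.

Now we count the frozen digits. By (2), the terms $\ell\,\mathbb Ee_a$ sum to $MN\epsilon$. By Corollary 4, the terms $\ln^3N$ sum to $o(\sqrt N)$. Using (5), the gap to capacity is at most
$$
(C_A+o(1))\sqrt{2\gamma V\ln N/N},\qquad C_A=\rho+\sqrt{(\rho^2-1)c/\gamma}.
$$

Since $C_A\to1$ as $A\to\infty$, we can choose $A$ with $C_A\le1+\delta/3$. Put $m_0=\lceil3C_1M/\delta\rceil$. For $m\ge m_0$, stack $\lfloor m/M\rfloor$ copies of this code. On each remaining plane, use the code with $A=1$, which occupies a single plane. The resulting constant is at most $C_A+C_1M/m\le1+2\delta/3$, and the failure probability is still $o(N^{-\gamma})$.

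Finally, consider the complexity. During SC decoding, each kernel first receives its unerased inputs. It then treats its outputs in order, reporting a value or an erasure and being told the true value. After the last output, it returns all its inputs to the preceding level. This is one Gaussian elimination, costing $O(\ell^3)$ operations. There are $O(N/\ell)$ kernel instances, so the total is $O(N\ell^2)=O(N^{1+\delta})$. The encoder applies each inverse kernel once. ∎

The constant in (4) is optimal up to the factor $1+\delta$. For completeness, we recall the standard converse.

**Lemma 6.** *Consider any sequence of codes for the QEC with rate $R$ and error probability at most $\eta$. If $\eta\in(0,1)$ is fixed, then $1-\epsilon-R\ge(Q^{-1}(\eta)-o(1))\sqrt{V/N}$. If $\eta\to0$ and $\ln(1/\eta)=o(N)$, then $1-\epsilon-R\ge(1-o(1))\sqrt{2V\ln(1/\eta)/N}$.*

*Proof.* Given $T$ unerased symbols, any decoder is correct with probability at most $q^{T-NR}$. Therefore,
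$$
\eta\ge(1-1/N)\,\mathbb P\big(\mathrm{Bin}(N,1-\epsilon)\le NR-\log_2N\big).
$$
The claims follow from the central limit theorem and the moderate deviation principle for the binomial distribution. ∎

## III. One Step of Staggering

### A. Intuitive Approach

This subsection is heuristic and is not used in the proofs. Suppose $S_a$ is Gaussian with standard deviation $s$ and $\chi_{a,i}=\mathbf 1\{i\le S_a\}$. Then
$$
\sum_i\sigma(\chi_{a,i})\approx s\int_{-\infty}^{\infty}\sqrt{Q(x)Q(-x)}\,dx\approx1.6147\,s .
$$
This is the constant found in [4, Sec. III-A]. Since $\sum_i\chi_{a,i}=S_a$, it measures the slack in the triangle inequality. An ordinary polar code pays this factor at every level.

Now add together every $h$-th indicator. Up to rounding, the sum is $S_a/h$ plus a constant. The $h$ sums of this kind have total standard deviation close to $s$, so the slack disappears.

Within one plane, these digits cannot be decoded together, because each needs all of its predecessors. We therefore take them from different planes, with each plane running $h$ steps behind the previous one. The planes share their erasures, so the sum is unchanged. The cost comes from the incomplete bundles at the two ends of the stack, and its relative size is $O(J/w)$.

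### B. Rigorous Approach

We drop the subscript $a$. Write $S=S_a$ and $s=\sigma(S)=\sqrt\ell\,\sigma(e_a)$.

*Proof of Lemma 2.* Fix a pattern of $S$ erased inputs, and draw $G$ uniformly from the invertible matrices.

If $\chi_i=1$ for some $i>S+\Delta$, then some nonzero input supported on the pattern has its first $S+\Delta$ outputs equal to zero. The image of each such input is a uniform nonzero vector. Hence, this event has probability at most $p^Sp^{-S-\Delta}=p^{-\Delta}$.

If $\chi_i=0$ for some $i\le S-\Delta$, then a nontrivial combination of the first $S-\Delta$ output forms vanishes on the erased inputs. Each such combination is a uniform nonzero form. Hence, this event has probability at most $p^{S-\Delta}p^{-S}=p^{-\Delta}$.

Since $2p^{-\Delta}\le N^{-c}$, averaging over the pattern shows that a suitable $G$ exists. ∎

**Lemma 7.** *Let $x=|i-\mathbb ES|>\Delta$. Then*
$$
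\mathbb P\big(\chi_i\ne\mathbf 1\{i\le\mathbb ES\}\big)\le\mathbb P(|S-\mathbb ES|\ge x-\Delta)+N^{-c}.
$$

*Proof.* Suppose that (3) holds. If $i<\mathbb ES$ and $\chi_i=0$, then $S<i+\Delta$. If $i>\mathbb ES$ and $\chi_i=1$, then $S\ge i-\Delta$. ∎

### C. Proof of Lemma 3

First, consider a band bundle with erasure count $e'$. Its indices form a progression $i_1,i_1+h,\ldots$ with $d\le J$ terms. Define
$$
\phi(S)=\min\Big\{d,\ \max\Big\{0,\ \frac{S-i_1}{h}+\frac12\Big\}\Big\}.
$$
The number of terms that are at most $S$ differs from $\phi(S)$ by at most $1/2$. Since $h\ge2\Delta$, at most one term lies in $(S-\Delta,S+\Delta]$. Thus, $|e'-\phi(S)|\le3/2$ whenever (3) holds, and
$$
\|e'-\phi(S)\|_2\le 3/2+JN^{-c/2}\le2.
$$
The function $\phi$ is $1/h$-Lipschitz, so $\sigma(e')\le s/h+2$. There are at most $(w+J)h$ band bundles. Their total contribution is at most
$$
(w+J)(s+2h).\tag{6}
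$$

Next, consider an index outside the band. It satisfies $x=|i-\mathbb ES|\ge A^2h\ge2\Delta$. Since $S$ is a sum of independent variables in $[0,J]$, and since $s$ and $J$ are at most $Ah$,
$$
\mathbb E(S-\mathbb ES)^4\le3s^4+J^2s^2\le4(Ah)^4 .
$$
Lemma 7 and Markov's inequality at level $x/2$ give
$$
\sigma(\chi_i)\le 8(Ah)^2/x^2+N^{-c/2}.
$$
On each side of the band, the values $x^{-2}$ sum to at most $2/(A^2h)$. Also, $\ell JN^{-c/2}\le1$. Hence, the digits outside the band contribute at most $w(32h+1)$.

Adding this to (6) and using $h\le s/A+2\Delta+1$, we obtain
$$
\sum_{a'}\sigma(e_{a'})\le(w+J)(s+34h+1)\le(w+J)\big((1+34/A)s+90\Delta\big).
$$
The first claim follows because $(w+J)/w=1+2/A\le3$.

For the second claim, note that $s\le J\sqrt\ell$, so there are $O(\sqrt\ell)$ band bundles. All but $O(\sqrt{\ell\ln N})$ of the other children have $x\ge J\sqrt{c\ell\ln N}+\Delta$. For these, Hoeffding's inequality bounds the probability in Lemma 7 by $2N^{-2c}+N^{-c}\le2N^{-c}$. ∎

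## IV. Staggered LT Codes with Quasi-Linear Complexity

The factor $N^\delta$ in the complexity of Theorem 5 comes from the dense kernels. We now remove it by staggering a peeling decoder. The construction parameters are defined afresh in this section. An operation acts on a digit or on an $O(\ln N)$-bit word.

An *equation* on $k$ variables in $\mathbb F_p$ reveals the sum of a subset of them. *Peeling* repeatedly solves equations with exactly one unknown variable. Its cost is linear in $k$ and in the total size of the equations. The set of recovered variables does not depend on the order of the steps, and it can only grow when equations or known variables are added.

Let $L\ge2$ be an integer, let $k=Lh$ with $h$ an integer, and let $t\ge24$. Put
$$
b=\lceil\sqrt{ht}\,\rceil,\qquad\Lambda=\lceil1+\ln L\rceil,\qquad J=L\Lambda,\qquad r=k-(L-32)b.
$$
Fix disjoint *doping groups* $P_1,\ldots,P_J$, each containing $b$ variables. Let $\mathcal R_j$ be the set that remains unknown after peeling when $P_1,\ldots,P_{j-1}$ are given. Put $D_j=|\mathcal R_j\cap P_j|$. The next lemma plays the role of the conservation law (2).

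**Lemma 8.** *Fix $L\ge2$ and $\alpha<1$. For all large multiples $k$ of $L$ and all $24\le t\le k^\alpha$, there is a distribution $\Omega$ on equations, with mean size $O(\ln k)$, that has the following property. For $r$ independent samples from $\Omega$, with probability at least $1-5Je^{-t/24}$,*
$$
\sum_{j=1}^JD_j\le k-r+177\Lambda b\qquad\text{and}\qquad|\mathcal R_{J+1}|\le\frac b{\ln k}.\tag{7}
$$

*Proof.* See the Appendix. ∎

The point is that the excess $177\Lambda b$ is an arbitrarily small multiple of $\sqrt{kt}$ when $L$ is large.

**Theorem 9.** *For every $\delta>0$, there is an $m_0=m_0(\delta)$ with the following property. Fix a prime $p$ and $\alpha\in(0,1)$, and let $K$ be a sufficiently large integer. For all $m\ge m_0$, $N\ge K$, and $1\le s\le K^\alpha$, there is an $\mathbb F_p$-linear code of length $N$ over $\mathbb F_q$, $q=p^m$, with $q^K$ codewords. Its encoder and decoder use $O(mN\ln N)$ operations in the worst case. For every $\epsilon$, the decoder fails with probability at most*
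$$
\mathbb P\big(\mathrm{Bin}(N,1-\epsilon)<K+\delta\sqrt{Ks}\big)+e^{-s}.\tag{8}
$$

With $\delta=0$, the first term of (8) is the failure probability of an ideal MDS code.

*Proof.* We assemble the code from two auxiliary codes.

*The precode.* Group the $k-Jb$ variables outside the doping groups into symbols of $\lceil\log_p(k+1)\rceil\le2\ln k$ digits, setting leftover digits to zero. Require these symbols to form a shortened cyclic RS codeword with $\lfloor b/\ln k\rfloor$ parity symbols. This costs at most $3b$ digits and corrects any $b/\ln k$ unknown variables.

Let $\mathsf M(x)=O(x\ln x\ln\ln x)$ be the cost of multiplying polynomials of degree $x$. Division costs $O(\mathsf M(x))$, and multipoint evaluation costs $O(\mathsf M(x)\ln x)$ [19]. Encoding is a multiplication by the generator polynomial. Decoding reduces modulo that polynomial, applies Forney's formula, and divides. With field tables of size $O(k)$, both take $O(\mathsf M(k/\ln k)+\mathsf M(b)\ln b)=O(k\ln k)$ operations.

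*The outer code.* Apply Lemma 8 with $L=2$, so that $J=4$ and $r=k+30b$. Set the doping groups to zero and use the precode. This leaves at least $k-7b$ message digits. Given a large $K_0$, take the least even $k$ with $k-7b\ge K_0$. Since $37/\sqrt2<27$, peeling and the precode recover $K_0$ message digits from any prescribed collection of at least
$$
K_0+27\sqrt{K_0t}\tag{9}
$$
independently sampled equations, except with probability $20e^{-t/24}$. This holds whenever $t$ is at most a fixed power of $K_0$ with exponent below one.

*The staggered code.* Now take a large constant $L\ge400$, and put $t=24(s+\ln(30J))$ and $m_0=J^2$. Let $k$ be the least multiple of $L$ with $r-182\Lambda b\ge K$. Then $k=(1+o(1))K$, and Lemma 8 applies with any exponent in $(\alpha,1)$. By minimality,
$$
r\le K+182\Lambda b+L\le K+183\Lambda\sqrt{Kt/L}.
$$
Since $t\le24(1+\ln(30J))s$, we can choose $L=L(\delta)$ so that $r\le K+\delta\sqrt{Ks}$. We may assume $r\le N$, because (8) is otherwise trivial.

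Each plane has its own $k$ variables. Draw $N$ equations from $\Omega$. The $i$-th code symbol consists of the values of the $i$-th equation in all $m$ planes. In every plane, the variables outside the doping groups form a word of the precode.

For an integer $\tau$, *diagonal* $\tau$ consists of group $P_j$ of plane $\tau-j$, for every $j$ for which that plane exists. There are $m-J+1$ *full* diagonals, containing all $J$ groups. Set the other diagonals to zero. Put
$$
K_0=Jb-(k-r)-178\Lambda b .
$$
Fill each full diagonal with a $Jb$-digit word of the outer code, carrying $K_0$ message digits. Use the same $Jb$ sampled outer equations, in the same positions, on all full diagonals.

Since $L\ge400$, we have $b\le K_0\le Jb$. Also, $b\ge\sqrt{kt/L}$ and $t=O(k^\alpha)$, so $t=O(b^{2\alpha/(1+\alpha)})$. Thus, (9) applies, and $27\sqrt{K_0t}\le\Lambda b$ for large $K$.

The number of message digits is at least
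$$
m(k-Jb-3b)+(m-J)K_0\ge m(r-181\Lambda b)-J^2b\ge m(r-182\Lambda b)\ge mK .
$$
We keep a subspace of dimension $mK$.

*Decoding.* Peel every plane, and then visit the diagonals in increasing order. At each diagonal, recover its digits, supply them to the planes, and resume peeling. Finish by decoding the precode in each plane.

When diagonal $\tau$ is visited, plane $\tau-j$ has been given exactly $P_1,\ldots,P_{j-1}$. All planes have the same received equations. Hence, *every full diagonal has the same set of unknown positions, and its size is $\sum_jD_j$*.

Suppose that a uniformly random set of $r$ code symbols is received. If (7) holds, each full diagonal has at least $K_0+\Lambda b$ known digits. Their positions are independent of the outer equations, so (9) applies. The outer decoder succeeds on all full diagonals or on none. The average failure probability is therefore at most
$$
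(5J+20)e^{-t/24}\le e^{-s}/3 .
$$

The expected total size of the inner and outer equations is $O(N\ln N)$. By Markov's inequality, some choice of equations has total size $O(N\ln N)$ and failure probability at most $e^{-s}$ on a random $r$-set. Fix this choice. The complexity bound then holds for every erasure pattern.

Receiving more symbols cannot turn a success into a failure. So, given that at least $r$ symbols are received, the decoder fails with probability at most $e^{-s}$. This proves (8). ∎

**Corollary 10.** *Fix a prime $p$, $\epsilon\in(0,1)$, and $\delta>0$. For every sufficiently large fixed $m$ and all large $N$, there are codes for the $p^m$-ary erasure channel with complexity $O(N\ln N)$, error probability at most $\eta$, and the following gap to capacity.*

*(a) If $\eta\in(0,1)$ is fixed, the gap is at most $(Q^{-1}(\eta)+\delta)\sqrt{V/N}$. Here the required $m$ also depends on $\eta$.*

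*(b) If $\eta\to0$ and $\ln(1/\eta)\le N^\alpha$ for a fixed $\alpha<1$, the gap is at most $(1+\delta)\sqrt{2V\ln(1/\eta)/N}$.*

*If $m\to\infty$ with $N$, however slowly, then $\delta$ can be replaced by $o(1)$, with complexity $O(mN\ln N)$.*

*Proof.* Let $K$ be the least integer that gives the stated gap.

For (a), choose $s\ge1$ with $e^{-s}<\eta-Q(Q^{-1}(\eta)+\delta/2)$. Apply Theorem 9 with $\frac\delta2\sqrt{V/s}$ in place of $\delta$, and use the central limit theorem in (8).

For (b), take $s=\ln(2/\eta)$ and apply Theorem 9 with $\frac\delta2\sqrt{2V}$ in place of $\delta$ and a slightly larger $\alpha$. The threshold in (8) lies at least $(1+\delta/2-o(1))\sqrt{2VNs}$ below the mean. By Bernstein's inequality, (8) is at most $2e^{-s}=\eta$.

The last claim holds because the threshold for $K$ in Theorem 9 does not depend on $m$. ∎

## V. Conclusion

Over a fixed alphabet of large extension degree, staggered polar codes reach the optimal gap at error probability $N^{-\gamma}$ to within a factor $1+\delta$, using $O(N^{1+\delta})$ operations. Staggered LT codes do so with $O(N\ln N)$ operations. They also handle fixed and stretched-exponential error probabilities.

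Both proofs need many planes with a common erasure pattern. We leave open whether the constant in (1) can be approached in nearly linear time over prime fields, in particular $\mathbb F_2$, or on noisy channels.

## Appendix: Proof of Lemma 8

We use two standard estimates. First, if a sum $X$ of independent Bernoulli variables, or a hypergeometric variable $X$, has mean at most $\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. Second, the empirical distribution function $F_M$ of $M$ independent samples from $F$ satisfies $\mathbb P(\sup|F_M-F|>x)\le2e^{-2Mx^2}$ [20].

Take $k$ large enough that $35b\le h$, $t\le b$, and $Jb<k$.

### A. The Distribution and the Process

Put $\beta=b/h$, $u_i=h8^{-i}$, and $\beta_i=4^i\beta$. Let $I\ge0$ be the least integer with $u_{I+1}\le b/\ln k$. Then $8^I<(\ln k)/\beta$, so $\beta_I\le\beta^{1/3}(\ln k)^{2/3}\le1$ for large $k$.

An equation from $\Omega$ is a uniform subset whose size is drawn from the following mixture:

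- With weight $k-Lb=(1-\beta)k$, use the soliton distribution. It gives mass $1/k$ to size $1$ and mass $1/(d(d-1))$ to each size $2\le d\le k$.
- For each $i\ge0$, with weight $16b\,2^{-i}$, use the size $d_i=\lceil L8^{\min(i,I)}/2\rceil$.

The weights sum to $r$, and we normalize by $r$. The weighted sum of the sizes $d_i$ is $O(bL4^I)=O(k\beta_I)=O(k)$. Hence, the mean size is $O(\ln k)$.

We process variables one at a time. *Time $u$* means that $u$ variables are unprocessed, so time runs downward from $k$. The *ripple* is the set of known but unprocessed variables. An equation is *released* when it first has exactly one unprocessed variable, called its *target*.

At each time, we handle the releases one by one. An unknown target joins the ripple. If the target is already in the ripple, the equation is *wasted*. Whenever the ripple is empty after these releases, we supply the next doping group. Once the groups are exhausted, we supply an arbitrary unknown variable instead, solely to keep the process defined. We then process one variable of the ripple. Just before $P_j$ is supplied, the unknown set is $\mathcal R_j$.

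Expose the equations only through their release times and targets. Given the history, the unprocessed parts of the unreleased equations are independent. Each has the law of a sample from $\Omega$ restricted to the unprocessed set and conditioned to have at least two elements. This law is permutation invariant and depends only on $u$. Consequently, the release times are independent and identically distributed. Given all release times and the earlier targets, each target is uniform on the unprocessed set.

A soliton equation has a uniform release time [11]. Indeed, time $k$ has probability $1/k$, and time $1\le u<k$ has probability
$$
\sum_{d\ge2}\frac{u\binom{k-u-1}{d-2}}{d(d-1)\binom kd}
=\frac u{k(k-1)}\sum_{j=0}^{k-u-1}\frac{\binom{k-u-1}j}{\binom{k-2}j}=\frac1k .
$$

### B. The First Bound in (7)

For an interval $\mathcal W$ of times, let $X(\mathcal W)$ count the releases in it. Then $\mathbb EX(\mathcal W)=(1-\beta)|\mathcal W|+\nu(\mathcal W)$, where $\nu$ is a nonnegative measure of total mass $32b$.

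Split $[1,k]$ into $L$ blocks of length $h$. The count in a block has mean at most $2h$. By Bernstein's inequality, it is within $b/2$ of its mean except with probability $2e^{-b^2/(18h)}$. Condition on such a count $M\le3h$. By [20], all partial counts in the block are within $b/4$ of their conditional means, except with probability $2e^{-b^2/(24h)}$.

Thus, except with probability $4Le^{-t/24}$, we have $|X(\mathcal W)-\mathbb EX(\mathcal W)|\le b$ for every interval contained in a block. For a whole block, this error is cancelled by the term $-\beta h=-b$ in the mean. A general interval includes at most two partial blocks, so
$$
X(\mathcal W)\le|\mathcal W|+34b\qquad\text{for every interval }\mathcal W.\tag{10}
$$

Condition on release times satisfying (10). Each supply adds at most $b$ variables to an empty ripple, and each step removes one. Apply (10) to the interval since the last supply, or since the start. It shows that the ripple never exceeds $35b$.

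A release at time $u$ is therefore wasted with conditional probability at most $35b/u$. Let $W$ count the wasted equations at times $u>h$. It is dominated by a sum of independent Bernoulli variables with mean at most
$$
\sum_{j=1}^{L-1}2h\cdot\frac{35b}{jh}\le70\Lambda b .
$$
Hence, $W\le140\Lambda b$ except with probability $e^{-t}$.

Let $j^*$ be the last $j\le J$ with $|\mathcal R_j|>h$, if one exists, and put $u=|\mathcal R_{j^*}|$. Just before $P_{j^*}$ is supplied, each of the $k-u$ known variables came from an earlier group or from an unwasted equation. Using $D_{j^*}\le b$ and (10) on $[1,u-1]$, we get
$$
\sum_{j\le j^*}D_j\le b+k-u-X([u,k])+W\le k-r+35b+W.\tag{11}
$$
If there is no such index, put $j^*=0$. The final bound in (11) still holds because $k-r\ge-30b$.

It remains to treat the later groups, for which we drop the conditioning. For fixed $j$, the law of $\mathcal R_j$ is invariant under permutations of the variables outside $P_1,\ldots,P_{j-1}$. Given any size $|\mathcal R_j|\le h$, its intersection with $P_j\cup\cdots\cup P_J$ is hypergeometric with mean at most $hJb/k=\Lambda b$. So, except with probability $Je^{-t/3}$, this intersection has at most $2\Lambda b$ elements for every $j$ with $|\mathcal R_j|\le h$.

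The sets $\mathcal R_j$ decrease, so taking $j=j^*+1$ gives $\sum_{j>j^*}D_j\le2\Lambda b$. Together with (11), this proves the first bound in (7).

### C. The Second Bound in (7)

The event $|\mathcal R_{J+1}|>b/\ln k$ becomes less likely when equations are added. A Poisson variable with integer mean $r$ is at most $r$ with probability at least $1/2$. We may therefore use a Poisson number of equations with mean $r$, at the cost of a factor of two.

The multiplicities of distinct subsets are now independent Poisson variables. Different pairs of target and release time involve disjoint families of subsets that have not been inspected before. Thus, the process can be driven by an array of independent Poisson variables $\xi_{v,u}$ whose means depend only on $u$. Here $\xi_{v,u}$ counts the releases with target $v$ at time $u$, provided that $v$ is then unprocessed.

Let $\pi_u=\mathbb P(\xi_{v,u'}=0\text{ for all }u'\ge u)$. Then $-\ln\pi_u$ is the expected number of equations that meet a given $u$-set in exactly one given element. The soliton part contributes
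$$
(1-\beta)\sum_{u'=u}^k\frac1{u'}\ge(1-\beta)\ln(k/u).
$$
For $i\le I$ and $u\le u_i$, the size $d_i=\lceil k/(2u_i)\rceil$ contributes at least
$$
16b\,2^{-i}\,\frac{d_i}k\Big(1-\frac{(d_i-1)(u-1)}{k-1}\Big)\ge\frac{4b\,2^{-i}}{u_i}=4\beta_i .
$$

There are $k'=k-Jb\le ke^{-\Lambda\beta}$ variables outside the doping groups. For $u>h$, we obtain
$$
\ln(k'\pi_u/u)\le-\Lambda\beta+\beta\ln L\le-\beta_0 .
$$
For $i\le I$ and $u_{i+1}<u\le u_i$, we obtain
$$
\ln(k'\pi_u/u)\le(i+1)\beta\ln8-4\beta_i\le-\beta_i .
$$

For each variable, the events defining $\pi_u$ are nested. We can therefore represent them as $\{\zeta_v\le k'\pi_u\}$, with independent $\zeta_v$ uniform on $[0,k']$. Let $H(x)$ count the variables outside the doping groups with $\zeta_v\le x$. If $|\mathcal R_{J+1}|=u$, then $H(k'\pi_u)\ge u$.

The ratio $H(x)/x$ is a reverse martingale on $(0,k']$. Let $0<a\le k'$, $0<\lambda\le1$, and $x_0=ae^{-\lambda}$. Doob's inequality, applied to $\exp(\lambda x_0H(x)/x)$, gives
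$$
\mathbb P\big(\exists u\ge a:\ H(ue^{-\lambda})\ge u\big)\le e^{-\lambda a}\,\mathbb Ee^{\lambda H(x_0)}\le e^{-a(\lambda-1+e^{-\lambda})}\le e^{-a\lambda^2/3}.
$$

Use this with $a=u_{i+1}$ and $\lambda=\beta_i$ for $0\le i\le I$. The case $i=0$ also covers $u>h$. Since $u_{i+1}\beta_i^2\ge2^it/8$ and $t\ge24$, the second bound in (7) fails in the original model with probability at most
$$
2\sum_{i\ge0}e^{-2^it/24}\le4e^{-t/24}.
$$

Finally, $J\ge2L\ge4$, so all the exceptional probabilities add up to at most $(4L+J+5)e^{-t/24}\le5Je^{-t/24}$. ∎
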